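# Efficient linear regression by observations from a mixture with known component counts in large groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonparametric finite mixture is observed in groups, and the number of subjects from each component in each group is known. The group sizes grow at an arbitrary speed, and the concentrations stay away from zero. The components are mutually absolutely continuous and linearly independent, with finite eighth moments. We obtain an explicit expansion of the Fisher information and construct an asymptotically normal estimate of the regression coefficients of a component. Our identifiability condition allows the Gram matrix of the concentrations to be singular. When the errors are only assumed to be uncorrelated with the regressors, the estimate is locally asymptotically minimax, with the exact constant, in each of three cases: there are two components; the concentrations vary at least as much as under random grouping; or the likelihood ratios of the components are bounded.

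## 1. Introduction

This paper asks how accurately a regression can be estimated when the subjects come from $M\ge2$ components and only aggregate information on their labels is available. A subject from the $k$th component has observed variables $\xi=(Y,\mathbf X)\in\mathbb R^{1+d}$ with an unknown distribution $F_k$, and

$$Y=\mathbf X^T\mathbf b^{(k)}+\varepsilon,\qquad \mathsf E[\mathbf X\varepsilon]=0. \tag{1}$$

Liubashenko and Maiboroda [8] studied this regression, with errors independent of the regressors, in a mixture with varying concentrations (MVC). There the labels are independent and have known probabilities. Their modified least-squares estimate (MVC-LS) is asymptotically normal if the Gram matrix $\boldsymbol\Gamma_N$ of these probabilities stays nonsingular. They warn that it performs poorly when $\det\boldsymbol\Gamma_N\approx0$.

Concentrations are often known because the labels were counted, as in elections, anonymous surveys and aggregated records. We consider this situation. There are $K$ groups of sizes $n_1,\dots,n_K$, with $N=\sum_g n_g$. The $g$th group contains exactly $n_gp_g^k$ subjects from the $k$th component. Given the labels, all subjects are independent, and each group is observed as an unordered sample. A randomly chosen member of the group has the MVC distribution $\sum_kp_g^kF_k$, and

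$$\boldsymbol\Gamma_N=\frac1N\sum_g n_gp_gp_g^T,\qquad p_g=(p_g^1,\dots,p_g^M)^T.$$

Degeneracy is typical here: if large groups are formed at random, then $\det\boldsymbol\Gamma_N\to0$.

Our aim is to find the smallest asymptotic variance with which $\mathbf b^{(m)}$ can be estimated from large groups, and to attain it. The likelihood of a group is a permanent built from unknown densities. We show that its information splits into explicit terms of orders $n_g,1,1/n_g,\dots$. MVC-LS uses only the first of them, while our estimate uses three. It needs no smoothness of the $F_k$ and no evaluation of permanents. Under the assumptions of Theorems 2 and 3, it is efficient.

For example, take two components and $K\to\infty$ random groups of size $n$, with $\log K=o(n)$. The asymptotic variance of MVC-LS then exceeds the bound by a factor between $1/(1-\rho^2)$ and $(1+\rho^2)/(1-\rho^2)$, where $\rho$ is the maximal correlation between $\xi$ and the label. If the counts vary much less than under random grouping, MVC-LS does not even have the right rate.

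Estimation of means from two-component groups with known counts was studied by Shcherbina [12]. For binary outcomes, it is known in ecological inference that the dispersion of group totals carries information [13, 14]. For independent labels, efficient estimation of the component distributions is treated in [9]. In learning from label proportions, the results concern risk bounds and orders of sample complexity [2, 11]. Han and Niles-Weed [6] bound the $\chi^2$-divergence between the law of a group and its i.i.d. counterpart. Oliveira and Saporito [10] bound the extra information in exact counts in a regime where it is small. The closest expansion to our Theorem 1 is the first- and second-order chaos decomposition of a related average over permutations in [7]. To our knowledge, the efficiency bound for nonparametric components with known counts has not been determined before.

Section 2 describes the information in a group. The estimate and the main theorems are given in Section 3 and proved in Section 4. Section 5 evaluates the bound and compares it with MVC-LS.

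## 2. Information in a group with known counts

We write $Fu=\int u\,dF$ and put

$$\nu=\frac1M\sum_kF_k,\qquad f_k=\frac{dF_k}{d\nu},\qquad G_k=F_k-\nu .$$

Throughout, all concentrations are at least $p_*>0$, and the components overlap:

$$\omega_*=\min_{k,l}\nu\big(\min(f_k,f_l)\big)>0 .$$

Let $\mathcal H$ be $L^2(\nu)$ modulo constants, with $\|u\|^2=\operatorname{Var}_\nu u$. Its dual $\mathcal H^*$ consists of the signed measures of total mass zero with densities in $L^2(\nu)$. A concentration vector $p$ defines the within-component inner product

$$\langle u,v\rangle_p=\sum_kp^k\operatorname{Cov}_k(u,v),$$

where the subscript $k$ refers to $F_k$. The norms $\|\cdot\|_p$ are equivalent to $\|\cdot\|$, uniformly in $p$, because

$$\operatorname{Var}_ku\le M\|u\|^2,\qquad \omega_*(F_ku-F_lu)^2\le2\operatorname{Var}_ku+2\operatorname{Var}_lu .$$

For $H=(H_1,\dots,H_M)\in(\mathcal H^*)^M$, define symmetric $s$-linear forms $T_s(H)$ on $\mathcal H$ by

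$$T_s(H)(u,\dots,u)=\sum_kp^k(H_ku)(G_ku)^{s-1}.$$

By $\|T_s(H)\|_p$ we mean the Hilbert–Schmidt norm with respect to $\langle\cdot,\cdot\rangle_p$. Composing all arguments with a linear map of norm $L$ multiplies this norm by at most $L^s$.

Consider one group of size $n$ with concentrations $p$. We may take its members $\xi_j\sim F_{\kappa_j}$ to be independent, with nonrandom labels $\kappa_j$. Let $\mathfrak F$ be the $\sigma$-algebra of the unordered sample. Let $H_k=h_kF_k$, where $F_kh_k=0$ and $\|h\|^2=\sum_kF_kh_k^2<\infty$. The Fisher information in the direction $H$ is

$$I(H)=\mathsf E\Big(\mathsf E\Big[\sum_jh_{\kappa_j}(\xi_j)\,\Big|\,\mathfrak F\Big]\Big)^2 .$$

**Theorem 1 (Information).** *Fix $S\ge1$ and put $J(H)=\sum_{s=1}^Ss!\,n^{2-s}\|T_s(H)\|_p^2$. Then*

$$\Big|\sqrt{I(H)}-\sqrt{J(H)}\Big|\le C\Big(n^{-1/2}\sqrt{J(H)}+n^{(1-S)/2}\|h\|\Big),$$

*where $C$ depends only on $M$, $S$, $p_*$ and $\omega_*$.*

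The first error term is relative. So the formula remains sharp in directions for which its leading terms vanish, and these are the directions that matter when $\boldsymbol\Gamma_N$ degenerates.

We use $S=3$ and fix the component $m$ of interest. Write $T_{gs}$ for the forms of the $g$th group, and define

$$J_N(H)=\sum_g\Big(n_g\|T_{g1}(H)\|_{p_g}^2+2\|T_{g2}(H)\|_{p_g}^2+\frac6{n_g}\|T_{g3}(H)\|_{p_g}^2\Big),$$

$$V_N(\phi)=\sup_{H\ne0}\frac{(H_m\phi)^2}{J_N(H)},\qquad v_N=\sup_{\|\phi\|\le1}V_N(\phi). \tag{2}$$

We also need three characteristics of the design:

$$\gamma_N=\lambda_{\min}(N\boldsymbol\Gamma_N),\qquad a_N=\sum_g\frac1{n_g},\qquad \beta_N=\min_{k\ne l}\sum_g\frac{(p_g^k-p_g^l)^2}{n_g}.$$

**Lemma 1.** *Assume that the $F_k$ are linearly independent. Then $J_N(H)\ge c(\gamma_N+a_N)\|H\|^2$. If $M=2$, then $J_N(H)\ge c(\gamma_N+K)\|H\|^2$. Here $c>0$ depends only on $p_*$ and the $F_k$.*

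In this case $\sqrt{V_N}$ is a seminorm on $\mathcal H$, bounded by $\sqrt{v_N}\,\|\cdot\|$.

## 3. Estimate for $\mathbf b^{(m)}$ and its asymptotics

All characteristics of the design may depend on $N$. Put

$$\eta=\eta_N=(\gamma_N+\beta_N)^{-1/2}+(\min_gn_g)^{-1/2}.$$

Let $z_1,z_2,\dots$ be a fixed sequence of functions of $\xi$. It starts with all $X^iY$ and $X^iX^l$, $i\le l$, and continues with the indicators of all boxes with rational corners. Its span is dense in $L^2(\nu)$. We use the feature vector

$$z=(z_1,\dots,z_q),\qquad q=d(d+3)/2+\lceil\log^+(1/\eta)\rceil,$$

and estimate its means $\mu_k=F_kz$. Letting the number of moment conditions grow slowly is a familiar device [3, 4].

We identify symmetric $s$-tensors with homogeneous polynomials in $t\in\mathbb R^q$. The part of degree $s$ of a power series is denoted by $[\,\cdot\,]_s$. The polynomial

$$Z_g(t)=\prod_{j=1}^{n_g}\big(1+n_g^{-1/2}\,t\cdot z(\xi_{gj})\big)$$

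is observable, and

$$\log\mathsf EZ_g=\sum_{s\ge1}\Phi_{gs}(\mu),\qquad \Phi_{gs}(\mu)=\frac{(-1)^{s-1}}{s}\,n_g^{1-s/2}\sum_kp_g^k\mu_k^{\otimes s}.$$

Arrays $x=(x_{gs})_{g\le K,\,s\le3}$ of symmetric tensors, such as $\Phi(\mu)$, carry the Euclidean norm $\|x\|$. Let $P_s$ be the orthogonal projection in $\mathbb R^K$ onto the span of the $M$ vectors $(n_g^{1-s/2}p_g^k)_{g\le K}$. It acts on $x_s=(x_{gs})_{g\le K}$ entrywise. The estimate is computed in three steps.

1. For $s=1,2,3$ in turn, put
$$y_{gs}=\Big[Z_g\exp\Big(-\sum_{i<s}\hat y_{gi}\Big)\Big]_s,\qquad \hat y_s=P_sy_s .$$
Let $\tilde\mu$ minimize $\|\hat y-\Phi(\mu')\|$ over $\mu'\in(\mathbb R^q)^M$.

2. Regress $z(\xi_{gj})z(\xi_{gj})^T$ on $p_g$ by least squares over all subjects, and let $\hat Q_g$ be the fitted values. Put
$$\hat S_g=\hat Q_g-\sum_kp_g^k\tilde\mu_k\tilde\mu_k^T+q^{-1}\mathrm{Id},\qquad (\hat\Omega x)_{gs}=s!\,(\hat S_g^{-1})^{\otimes s}x_{gs}.$$

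3. Let $\hat\mu$ minimize $(y-\Phi(\mu'))\cdot\hat\Omega\,(y-\Phi(\mu'))$. Read off from $\hat\mu_m$ the estimates $\hat{\mathbf D}$ of $\mathbf D=F_m(\mathbf X\mathbf X^T)$ and $\hat{\mathbf r}$ of $F_m(\mathbf XY)$. Put
$$\hat{\mathbf b}^{(m)}=\hat{\mathbf D}^{-1}\hat{\mathbf r}.$$

If some $\hat S_g$ is not positive definite, or $\hat{\mathbf D}$ is singular, put $\hat{\mathbf b}^{(m)}=0$. Otherwise both criteria are continuous and coercive, and any measurable minimizers may be used. The stage $s=1$ of the first step is the moment estimate behind MVC-LS.

Define the $d\times d$ matrix $\mathbf V_N$ by

$$\mathbf c^T\mathbf V_N\mathbf c=V_N\big(\mathbf c^T\mathbf D^{-1}\mathbf X(Y-\mathbf X^T\mathbf b^{(m)})\big).$$

Let $U(r)$ be the set of tuples of distributions $F'=(F_1',\dots,F_M')$ with $|dF_k'/dF_k-1|\le r$ for all $k$. The coefficients $\mathbf b^{(m)}(F')$ are defined by (1).

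**Theorem 2 (Asymptotic normality).** *Assume that*

1. *$F_1,\dots,F_M$ are linearly independent and mutually absolutely continuous.*
2. *$F_k|\xi|^8<\infty$ for all $k$, and $\mathbf D$ is nonsingular.*
3. *$p_g^k\ge p_*>0$ for all $g$ and $k$, and $\min_gn_g\to\infty$.*
4. *$\gamma_N+\beta_N\to\infty$.*
5. *The numbers $\alpha_N>0$ satisfy $\alpha_Nv_N=O(1)$ and $\alpha_N\mathbf V_N\to\mathbf V$.*

*Let the data be generated by $F$ or, more generally, by $F^N\in U(r_N)$ with $r_N\to0$. Then*

$$\sqrt{\alpha_N}\,\big(\hat{\mathbf b}^{(m)}-\mathbf b^{(m)}(F^N)\big)\xrightarrow{\ W\ }N(0,\mathbf V).$$

**Note.** Assumption 5 holds along subsequences with $\alpha_N=1/v_N$. The Gram condition of [8] means $\gamma_N\asymp N$. Assumption 4 allows $\gamma_N\to\infty$ arbitrarily slowly, and then no relation between $K$ and the $n_g$ is needed. It also allows $\gamma_N=0$.

**Theorem 3 (Efficiency).** *Let the assumptions of Theorem 2 hold, together with at least one of the following:*

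1. *$M=2$.*
2. *$K=O(\gamma_N)$.*
3. *All ratios $dF_k/dF_l$ are bounded.*

*Then, for every $\mathbf c\in\mathbb R^d$ and every sequence of estimates $\tilde{\mathbf b}_N$,*

$$\lim_{L\to\infty}\lim_{r\to0}\liminf_{N\to\infty}\sup_{F'\in U(r)}\mathsf E_{F'}\min\Big\{L,\ \alpha_N\big(\mathbf c^T(\tilde{\mathbf b}_N-\mathbf b^{(m)}(F'))\big)^2\Big\}\ge\mathbf c^T\mathbf V\mathbf c .$$

*For $\hat{\mathbf b}^{(m)}$ equality holds, also with $\limsup$ in place of $\liminf$.*

**Note.** The second condition covers random grouping, where $\gamma_N\asymp K$, and all designs with $\det\boldsymbol\Gamma_N$ bounded away from zero. Theorem 2 applies in particular to errors independent of the regressors. Theorem 3 refers to model (1), in which such independence is not known in advance.

## 4. Proofs

For one group and any feature vector $z$, put

$$W=Z/\mathsf EZ,\qquad W_s=[W]_s,\qquad \Sigma=\sum_kp^k\operatorname{Cov}_kz .$$

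The $W_s$ are multilinear analogues of Wick polynomials. They are $\mathfrak F$-measurable. With $\bar z_j=z(\xi_j)-\mu_{\kappa_j}$, put

$$W_s^0=\frac{n^{-s/2}}{s!}\sum_{j_1,\dots,j_s\ \text{distinct}}\bar z_{j_1}\otimes\dots\otimes\bar z_{j_s}.$$

**Lemma 2.** *Let all $F_kz_i^2$ be bounded by a constant, and let $1\le s\le S$. Then $\mathsf EW_s=0$, and the entries of $W_s-W_s^0$ are $O(n^{-1/2})$ in $L^2$. For symmetric tensors $w_s$,*

$$\operatorname{Var}\sum_sw_s\cdot W_s=\sum_s\frac{w_s\cdot\Sigma^{\otimes s}w_s}{s!}+O\big(q^Sn^{-1/2}\|w\|^2\big).$$

*If all $F_kz_i^4$ are bounded, the entries of $W_s$ have bounded fourth moments.*

*Proof.* We have

$$W(t)=\prod_j\Big(1+\frac{n^{-1/2}\,t\cdot\bar z_j}{1+n^{-1/2}\,t\cdot\mu_{\kappa_j}}\Big).$$

So an entry of $W_s$ is $n^{-s/2}$ times a sum of multilinear forms of degrees $i=1,\dots,s$ in the independent centered vectors $\bar z_j$. The coefficients are bounded, and degree $s$ gives $W_s^0$. In a moment of such a form, every index must occur at least twice. Hence a form of degree $i$ has second moment $O(n^i)$ and, under the last assumption, fourth moment $O(n^{2i})$.

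The $W_s^0$ are mutually orthogonal. Allowing repeated indices in the sum for their covariances changes each entry by $O(1/n)$ and gives $\Sigma^{\otimes s}/s!$. ∎

**Proof of Theorem 1.** By enlarging $C$, we may assume that $n$ is large. To a square-integrable function $U$ of the labelled sample, assign its *symbol*

$$U^\sharp(u)=\mathsf E\Big[U\prod_j\frac{1+u(\xi_j)}{y_{\kappa_j}}\Big],\qquad y_k=1+F_ku,\qquad \sup|u|<1 .$$

If $U^\sharp\equiv0$, then by polarization $U$ is orthogonal to all symmetrized products of bounded functions, so $\mathsf E[U\mid\mathfrak F]=0$. Thus the symbol determines the conditional expectation. We will replace $U=\sum_jh_{\kappa_j}(\xi_j)$ by a nearly $\mathfrak F$-measurable variable with the same symbol.

Put $\sigma_k(a)=\operatorname{Cov}_k(a,u)/y_k$. The product $\sigma_{k_1}(a_1)\cdots\sigma_{k_i}(a_i)$ is the symbol of the average of $\prod_l(a_l(\xi_{j_l})-F_{k_l}a_l)$ over all tuples of distinct indices with labels $k_1,\dots,k_i$. Terms with different index sets are orthogonal. So, for bounded $i$, this average has $L^2$-norm at most

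$$Cn^{-i/2}\prod_l(\operatorname{Var}_{k_l}a_l)^{1/2}. \tag{3}$$

In this proof, let $z_1,\dots,z_q$, $q\le2M$, be a $\langle\cdot,\cdot\rangle_p$-orthonormal basis of the span of the Riesz representers of all $H_k$ and $G_k$, with $\nu z_i=0$. Then $F_kz_i^2\le C$. A *polynomial* will mean a polynomial in the $\sigma_l(z_i)$ whose degree and coefficients are bounded by $C$.

We have $\langle z_i,u\rangle_p=\sum_lp^ly_l\sigma_l(z_i)$. With $\bar y=1+\nu u$, it follows that

$$y_k=\bar y+G_ku=\bar y+\sum_l\Theta_{kl}y_l,\qquad \Theta_{kl}=p^l\sum_i(G_kz_i)\,\sigma_l(z_i).$$

Let $Q=\det(\mathrm{Id}-\Theta)$, and let $Q_k$ be the $k$th row sum of the adjugate of $\mathrm{Id}-\Theta$. These are polynomials with constant term 1. With $\omega=Q/\bar y$, the linear system above gives $\omega y_k=Q_k$. Therefore

$$X_i:=\omega\langle z_i,u\rangle_p=\sum_lp^lQ_l\,\sigma_l(z_i)$$

is a polynomial without constant term. Its linear part is $\bar\sigma_i=\sum_lp^l\sigma_l(z_i)$. Moreover,

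$$\frac1{y_k}=\omega\sum_{i=0}^{S-1}(1-Q_k)^i+\frac{(1-Q_k)^S}{y_k},\qquad 1-Q_k=(1-Q)-\omega G_ku .$$

Insert this into $U^\sharp=n\sum_kp^kH_ku/y_k$ and collect the powers of $\omega G_ku$. Let $t_s$ be the tensor of $T_s(H)$ in the basis $z_i$, so that $|t_s|=\|T_s(H)\|_p$. We obtain the exact identity

$$U^\sharp=n\sum_{s=1}^S(-1)^{s-1}R_s\;t_s\cdot X^{\otimes s}+n\sum_kp^k\sigma_k(h_k)(1-Q_k)^S, \tag{4}$$

where each $R_s$ is a polynomial with constant term 1.

By (3), the last sum in (4) is the symbol of a variable of norm at most $Cn^{(1-S)/2}\|h\|$. In the first sum, replace $R_s$ by 1 and $X$ by $\bar\sigma$. The monomials omitted from the $s$th term have degree at least $s+1$ and coefficients $O(n|t_s|)$. By (3), they form the symbol of a variable of norm at most

$$Cn^{(1-s)/2}|t_s|\le Cn^{-1/2}\sqrt{J(H)} .$$

Finally, $t_s\cdot\bar\sigma^{\otimes s}$ is the symbol of a sum of the terms $t_s\cdot(\bar z_{j_1}\otimes\dots\otimes\bar z_{j_s})$ over distinct indices, with weights $n^{-s}(1+O(1/n))$. By Lemma 2, this sum differs from $s!\,n^{-s/2}\,t_s\cdot W_s$ by $O(n^{-(s+1)/2}|t_s|)$ in $L^2$.

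Conditional expectation is a contraction and leaves $W_s$ unchanged. Hence

$$\Big\|\mathsf E[U\mid\mathfrak F]-\sum_s(-1)^{s-1}s!\,n^{1-s/2}\,t_s\cdot W_s\Big\|_{L^2}\le C\big(n^{-1/2}\sqrt{J(H)}+n^{(1-S)/2}\|h\|\big).$$

By Lemma 2 with $\Sigma=\mathrm{Id}$, the subtracted sum has variance $(1+O(n^{-1/2}))J(H)$. ∎

From now on the $F_k$ are linearly independent, and constants may depend on them. Fix $\chi_l\in\operatorname{span}(f_1,\dots,f_M)$ with $F_k\chi_l=\mathbb 1\{k=l\}$.

**Proof of Lemma 1.** The terms with $s=1$ give $c\gamma_N\|H\|^2$. For one group, define a symmetric trilinear form on $L^2(\nu)$ by $\tilde T(u,u,u)=\sum_kp^k(H_ku)(F_ku)^2$. Since $F_k=G_k+\nu$, its norm is at most $C\max_{s\le3}\|T_s(H)\|_p$. Also,

$$p^lH_lu=3\tilde T(u,\chi_l,\chi_l)-2\tilde T(\chi_l,\chi_l,\chi_l)F_lu .$$

So the group contributes at least $c\|H\|^2/n_g$.

If $M=2$, then $T_1=p^1H_1+p^2H_2$, and $T_2$ is the symmetrization of $(p^1H_1-p^2H_2)\otimes G_1$. So each group contributes at least $c\|H\|^2$. ∎

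For a subspace $\mathcal E\subset\mathcal H$, define $J_N^{\mathcal E}$ in the same way as $J_N$, with all forms restricted to $\mathcal E$.

**Lemma 3.** *For any $\phi\in\mathcal H$ and $\zeta>0$, there is a finite-dimensional $\mathcal E\ni\phi,f_1,\dots,f_M$, independent of $N$, with the following property. Any linear functionals $H_1,\dots,H_M$ on $\mathcal E$ extend to elements of $\mathcal H^*$ that have densities in $\mathcal E$ and satisfy $J_N(H)\le(1+\zeta)J_N^{\mathcal E}(H)$. If $\phi$ is bounded, $\mathcal E$ consists of bounded functions.*

*Proof.* Partition the sample space into finitely many sets $B$ on which every $f_k$ oscillates by at most $\zeta'$. Let $\mathcal E$ be spanned by all $\mathbb 1_B$, $\phi\mathbb 1_B$ and $f_k\mathbb 1_B$. The orthogonal projection $\Pi$ onto this span in $L^2(\nu)$ commutes with multiplication by $\mathbb 1_B$. Hence

$$F_k(\Pi u)^2\le F_ku^2+\zeta'\nu u^2,\qquad F_k\Pi u=F_ku .$$

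Taking $\nu u=0$, we get $\|\Pi u\|_p^2\le(1+C\zeta')\|u\|_p^2$ for all $p$. Extend $H_k$ as $H_k\Pi$. Since $G_k=G_k\Pi$, each $T_{gs}(H)$ equals its restriction to $\mathcal E$ composed with $\Pi$. It remains to take $\zeta'$ small. ∎

**Proof of Theorem 2.** The objects $\mu$, $\Sigma_g$, $W_g$ refer to $F^N$. The objects $G_k$, $\|\cdot\|_p$, $J_N$, $V_N$ refer to $F$. Put $S_g=\Sigma_g+q^{-1}\mathrm{Id}$, define $\Omega$ from the $S_g$ as in Section 3, and write $\|x\|_\Omega^2=x\cdot\Omega x$.

The notation $O^*(a)$ means $O_P(q^Ca)$ for some constant $C$. By the choice of $q$, we have $O^*(\eta)=o_P(1)$. The norms of $\Omega$ and $\Omega^{-1}$ are at most $q^C$.

For some fixed $q_0$, the first $q_0$ coordinates of the $F_kz$ form linearly independent vectors. So, for large $N$, there are bounded vectors $\mu_l^*$, supported on these coordinates, with $\mu_l^*\cdot\mu_k=\mathbb 1\{k=l\}$.

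*Step 1: the array $y$.* Put $\theta_s=\Phi_s(\mu)-\hat y_s$. Since $Z_g=W_g\exp\sum_s\Phi_{gs}(\mu)$, we have $y=\Phi(\mu)+W+e$. Here, with the index $g$ omitted,

$$e_1=0,\qquad e_2=\theta_1W_1+\tfrac12\theta_1^2,\qquad e_3=\theta_1W_2+(\theta_2+\tfrac12\theta_1^2)W_1+\theta_1\theta_2+\tfrac16\theta_1^3 .$$

We claim that, for every nonrandom array $w$,

$$\|\theta\|+\|e\|=O^*(1),\qquad w\cdot e=O^*\big(\max_{g,\ s\ge2}|w_{gs}|\big). \tag{5}$$

We have $\theta_s=-P_s(W_s+e_s)$. Also $\|P_sW_s\|=O^*(1)$, because the groups are independent and $P_s$ has rank at most $M$.

Suppose that $\|\theta_i\|=O^*(1)$ for $i<s$, and expand these $\theta_i$ in orthonormal bases of the ranges of the $P_i$. Each entry of $e_s$ becomes a combination, with coefficients $O^*(1)$, of vectors $(o_gW_g')_g$ and $(o_go_g')_g$. Here $o,o'$ are nonrandom vectors of length at most 1, and $W_g'$ is a fixed entry of $W_{g1}$ or $W_{g2}$. Such vectors have bounded expected squared length. For scalars $w_g$, both $\|\sum_gw_go_gW_g'\|_{L^2}$ and $|\sum_gw_go_go_g'|$ are at most $C\max_g|w_g|$. Summation over at most $q^C$ entries and induction on $s$ give (5).

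*Step 2: identification.* We show that, for some $c,C>0$,

$$R:=\|\Phi(\mu')-\Phi(\mu)\|\le c/\eta\quad\Longrightarrow\quad|\mu'-\mu|\le C\sqrt q\,\eta R. \tag{6}$$

If $\gamma_N\ge\beta_N$, the terms with $s=1$ give this at once. Otherwise $a_N\ge\beta_N\ge\eta^{-2}/2$, and we use the standard third-moment argument (cf. [1]). Put $\tilde p=a_N^{-1}\sum_gp_g/n_g$ and $\zeta=R/\sqrt{a_N}$. By the Cauchy–Schwarz inequality,

$$\sum_k\tilde p^k\big(\mu_k'^{\otimes s}-\mu_k^{\otimes s}\big)=O(\zeta),\qquad s=2,3. \tag{7}$$

Let $x_{kl}=\mu_l^*\cdot\mu_k'$. For small $c$, the case $s=2$ shows that the matrix $x$ and its inverse are bounded. The two cases together give

$$\sum_k\tilde p^k\big(x_{kl}x_{kl'}-\mathbb 1\{l=l'\}x_{kl}\big)x_{ki}=O(\zeta)\quad\text{for all } i,l,l' .$$

Thus $x_{kl}x_{kl'}=\mathbb 1\{l=l'\}x_{kl}+O(\zeta)$. Since $x^{-1}$ is bounded, $x_{kl}=\mathbb 1\{k=\pi(l)\}+O(\zeta)$ for a permutation $\pi$.

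Now apply $\mu_l^*$ to the terms with $s=1$. This gives $\sum_gn_g^{-1}(p_g^{\pi(l)}-p_g^l)^2\le CR^2$, which is less than $\beta_N$ for small $c$. Hence $\pi$ is the identity. Contracting (7) for $s=2$ with $\mu_l^*$ gives $\sum_k\tilde p^kx_{kl}\mu_k'=\tilde p^l\mu_l+O(\zeta)$. As $|\mu|\le C\sqrt q$, (6) follows.

By (5) and (6), $\tilde\mu-\mu=O^*(\eta)$. Let $\dot\Phi$ be the derivative of $\Phi$ at $\mu$. Then (6) also gives

$$|\delta|\le C\sqrt q\,\eta\,\|\dot\Phi\delta\|\qquad\text{for all }\delta\in(\mathbb R^q)^M. \tag{8}$$

*Step 3: the estimated weights.* Let $\mathcal L$ be the space of arrays with $P_sx_s=x_s$ for all $s$. It has dimension at most $3Mq^3$ and contains every $\Phi(\mu')$. We claim that $\|\hat\Omega-\Omega\|=O^*(\eta)$ and that, uniformly over $x\in\mathcal L$ with $\|x\|\le1$,

$$x\cdot\Omega(W+e)=O^*(1),\qquad x\cdot(\hat\Omega-\Omega)(W+e)=O^*(\eta). \tag{9}$$

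The first relation follows from (5) and Chebyshev's inequality, applied to an orthonormal basis of $\mathcal L$.

Among the $p_g$, choose a basis $(p_{g_i})$ of their span with maximal volume. By Cramer's rule, $p_g=\sum_i\ell_{gi}p_{g_i}$ with $|\ell_{gi}|\le1$. Since $\hat S_g-S_g$ is linear in $p_g$, it equals $\sum_i\ell_{gi}\Delta_i$, where $\Delta_i=\hat S_{g_i}-S_{g_i}$. The matrix $\hat Q_g$ is unbiased for $\sum_kp_g^kF_k(zz^T)$. Its entries have variance $O(1/n_g)$, because each of $n_g$ identical design rows has leverage at most $1/n_g$. Thus $\Delta=O^*(\eta)$. This proves the bound on $\hat\Omega-\Omega$ and the part of (9) that involves $e$.

For the part that involves $W$, the Neumann series gives $\hat\Omega-\Omega=\sum_{|\iota|\ge1}\Delta^\iota\Omega_\iota$. Here the $\Delta^\iota$ are monomials in the entries of $\Delta$, the $\Omega_\iota$ are nonrandom, and $\sum_{|\iota|=i}\|\Omega_\iota\|\le q^{Ci}$. For a nonrandom unit $x$, the variable

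$$Z_x=\sum_\iota(2q^C)^{-|\iota|}\,|x\cdot\Omega_\iota W|$$

has expectation bounded by a power of $q$. When $2q^C|\Delta|\le1$, we have $|x\cdot(\hat\Omega-\Omega)W|\le2q^C|\Delta|Z_x$. Summing over a basis of $\mathcal L$ proves (9).

*Step 4: linearization.* Put $x=\Phi(\hat\mu)-\Phi(\mu)$. Minimality gives $x\cdot\hat\Omega x\le2x\cdot\hat\Omega(W+e)$. So $\|x\|=O^*(1)$ by (9), and $\hat\mu-\mu=O^*(\eta)$ by (6).

The ordinary Taylor remainder of $\Phi$ need not be small, since its blocks have different scales. We use equivariance instead. A matrix $A$ acts on arrays by $(A^\otimes x)_{gs}=A^{\otimes s}x_{gs}$. This action preserves $\mathcal L$, and $\Phi(A\mu')=A^\otimes\Phi(\mu')$. Put

$$A=\mathrm{Id}+\sum_k(\hat\mu_k-\mu_k)\mu_k^{*T},\qquad B=\log A,\qquad \hat\delta_k=B\mu_k .$$

Then $\hat\mu_k=A\mu_k$ and $\|B\|=O^*(\eta)$. Moreover,

$$x=\int_0^1(e^{tB})^\otimes\,dt\;\dot\Phi\hat\delta,\qquad\text{so}\qquad\|x-\dot\Phi\hat\delta\|=O^*(\eta).$$

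Differentiating the criterion along $A(\mu+t\delta')$ gives $(A^\otimes\dot\Phi\delta')\cdot\hat\Omega(W+e-x)=0$. By (9),

$$(\dot\Phi\delta')\cdot\Omega\,(W+e-\dot\Phi\hat\delta)=O^*(\eta)\,\|\dot\Phi\delta'\| . \tag{10}$$

Fix a finitely supported vector $c$, and put $\phi=c\cdot z$. By (8), there is a unique $\delta'$ for which $w=\Omega\dot\Phi\delta'$ satisfies $w\cdot\dot\Phi\delta=c\cdot\delta_m$ for all $\delta$. Put

$$\sigma=\|\dot\Phi\delta'\|_\Omega=\sup_\delta\frac{|c\cdot\delta_m|}{\|\dot\Phi\delta\|_\Omega}.$$

By (8), and since $n_g^{1-s/2}\le1$ for $s\ge2$,

$$\|w\|\le q^C\sigma,\qquad \max_{g,\ s\ge2}|w_{gs}|\le q^C\eta\sigma . \tag{11}$$

Now (5) and (10) yield

$$c\cdot\hat\delta_m=w\cdot W+O^*(\eta\sigma). \tag{12}$$

*Step 5: the variance.* Put $\sigma_0^2=\sum_{g,s}w_{gs}\cdot\Sigma_g^{\otimes s}w_{gs}/s!$. Then $\sigma_0\le\sigma$, and Lemma 2 gives $\operatorname{Var}(w\cdot W)=\sigma_0^2+o(\sigma^2)$. We prove that

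$$\sqrt{V_N(\phi)}-o(\sqrt{v_N})\le\sigma_0\le\sigma\le\sqrt{V_N(\phi)}+o(\sqrt{v_N}). \tag{13}$$

We need two observations. First, let $\dot\Phi_0$ be the derivative of $\Phi$ at $(\mu_k-\bar\mu)_k$, where $\bar\mu=M^{-1}\sum_k\mu_k$. By the binomial formula, $(\dot\Phi\delta-\dot\Phi_0\delta)_{gs}$ is a bounded combination of the products $n_g^{-(s-i)/2}(\dot\Phi_0\delta)_{gi}\,\bar\mu^{\otimes(s-i)}$, $i<s$. Hence

$$\|\dot\Phi\delta-\dot\Phi_0\delta\|_\Omega\le q^C\eta\,\|\dot\Phi_0\delta\|_\Omega . \tag{14}$$

Second, let $G_1',\dots,G_M'$ be functionals with zero sum on a subspace of $\mathcal H$ containing all $f_k$. Then the operator

$$\mathcal Au=u+\sum_l(G_l'u-G_lu)\chi_l \tag{15}$$

satisfies $G_k\mathcal A=G_k'$ and $\|\mathcal A-\mathrm{Id}\|\le C\max_k\|G_k'-G_k\|$.

For the upper bound in (13), suppose that $\phi$ is not constant. Take a small $\zeta$ and the space $\mathcal E$ of Lemma 3. By density, there is a fixed linear map $\Lambda$ from $\mathcal E$ to finitely supported vectors such that

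$$\Lambda\phi=c,\qquad \|\Lambda u\cdot z-u\|\le\zeta\|u\| .$$

Apply (15) to $G_k'u=(\mu_k-\bar\mu)\cdot\Lambda u$. For large $N$, we have $\|\mathcal A-\mathrm{Id}\|\le C\zeta$. Since $q^{-1}\to0$, the map $\Lambda\mathcal A^{-1}$ eventually has norm at most $1+C\zeta$ from $\|\cdot\|_{p_g}$ to the norm $(t\cdot S_gt)^{1/2}$, for every $g$.

Given $\delta$, put $H_ku=\delta_k\cdot\Lambda\mathcal A^{-1}u$. On $\mathcal E$, the form $n_g^{1-s/2}T_{gs}(H)$ equals $\pm(\dot\Phi_0\delta)_{gs}$ composed with $\Lambda\mathcal A^{-1}$. Thus

$$J_N^{\mathcal E}(H)\le(1+C\zeta)\|\dot\Phi_0\delta\|_\Omega^2,\qquad c\cdot\delta_m=H_m(\mathcal A\phi).$$

Lemma 3 and (14) give, for large $N$,

$$\sigma\le(1+C\zeta)\sqrt{V_N(\mathcal A\phi)}\le\sqrt{V_N(\phi)}+C\zeta\sqrt{v_N}.$$

Here $C$ does not depend on $\zeta$, so the upper bound follows. For constant $\phi$, use $\sigma(c)\le\sigma(c+tc')+\sigma(tc')$, where $c'\cdot z$ is not constant, and let $t\to0$.

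For the lower bound, apply (15) on $\mathcal H$ to $G_k'=F_k^N-M^{-1}\sum_lF_l^N$. Now $\mathcal A\to\mathrm{Id}$. Given $H$, put $\delta_k=H_k(\mathcal Az)$. Then $\pm(\dot\Phi_0\delta)_{gs}$ is the tensor of values of $n_g^{1-s/2}T_{gs}(H)$ at the functions $\mathcal Az_i$. The Gram matrix of these functions in $\langle\cdot,\cdot\rangle_{p_g}$ is at most $(1+o(1))\Sigma_g$. Therefore

$$|w\cdot\dot\Phi_0\delta|\le(1+o(1))\,\sigma_0\sqrt{J_N(H)},\qquad\|\dot\Phi_0\delta\|_\Omega\le(1+o(1))\sqrt{J_N(H)}.$$

Since $H_m(\mathcal A\phi)=w\cdot\dot\Phi\delta$, (14) gives $\sqrt{V_N(\mathcal A\phi)}\le\sigma_0+o(\sigma)$. This completes the proof of (13).

*Step 6: the limit law.* Put $w'=\sqrt{\alpha_N}\,w$. By (13),

$$\operatorname{Var}(w'\cdot W)=\alpha_NV_N(\phi)+o(1),\qquad \sqrt{\alpha_N}\,\sigma=O(1).$$

By (11), at most $q^C/\eta$ groups have $|w_{g1}'|>\eta^{1/2}$. Their terms with $s\ge2$ have total variance at most $q^C\eta$ and can be dropped. Their terms with $s=1$ are sums over independent subjects, whose fourth moments add up to at most $q^C/\min_gn_g$. The fourth moments of the contributions of the other groups add up to at most $q^C\eta$. By Lyapunov's theorem, $w'\cdot W$ converges weakly to a centered normal law whenever its variance converges.

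In particular, (12) shows that each fixed coordinate of $\sqrt{\alpha_N}\,\hat\delta_m$ is $O_P(1)$. Next, $\hat\mu_m-\mu_m=\int_0^1e^{tB}dt\,\hat\delta_m$, and $B$ is a power series in $A-\mathrm{Id}$ without constant term. So

$$|\hat\mu_m-\mu_m-\hat\delta_m|\le C|(A-\mathrm{Id})\hat\delta_m|=O^*(\eta)\max_k|\mu_k^*\cdot\hat\delta_m|=o_P(\alpha_N^{-1/2}).$$

Thus $\sqrt{\alpha_N}\,c\cdot(\hat\mu_m-\mu_m)=w'\cdot W+o_P(1)$ for every fixed $c$.

The vector $\hat{\mathbf D}(\hat{\mathbf b}^{(m)}-\mathbf b^{(m)}(F^N))$ is the error of $\hat\mu_m$ on the feature combinations $\mathbf X(Y-\mathbf X^T\mathbf b^{(m)}(F^N))$. We have $\hat{\mathbf D}\to\mathbf D$ in probability and $\mathbf b^{(m)}(F^N)\to\mathbf b^{(m)}$. The Cramér–Wold device finishes the proof. ∎

**Proof of Theorem 3.** The upper bound for $\hat{\mathbf b}^{(m)}$ follows from Theorem 2, which holds along every sequence $F^N\in U(r_N)$ with $r_N\to0$. For the lower bound, put $\phi=\mathbf c^T\mathbf D^{-1}\mathbf X(Y-\mathbf X^T\mathbf b^{(m)})$. We may assume that $\mathbf c^T\mathbf V\mathbf c>0$. Fix a small $\zeta>0$.

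*Least favourable directions.* We construct $H=H^N$ such that

$$J_N(H)\le1+C\zeta,\qquad H_m\phi\ge\sqrt{V_N(\phi)}-C\zeta\sqrt{v_N}, \tag{16}$$

with $C$ independent of $\zeta$. All $H_k$ will lie in a fixed finite-dimensional subspace $\mathcal M\subset\mathcal H^*$, whose elements have bounded densities with respect to every $F_l$.

Choose a bounded $\phi'$ with $\|\phi'-\phi\|\le\zeta$, and apply Lemma 3 to it. Take $H$ with $J_N(H)=1$ and $H_m\phi'=\sqrt{V_N(\phi')}$. Restrict it to $\mathcal E$, and extend it again as in the lemma. This gives (16), with bounded densities with respect to $\nu$. Under condition 3, the $f_l$ are bounded away from zero, and the construction is complete.

Under condition 1 or 2, Lemma 1 gives $K\|H\|^2\le C$. Let $\mathcal K$ be the linear map that restricts a density to $\{\min_lf_l>r_0\}$ and subtracts a constant on this set to make its integral zero. The $F_l$ are mutually absolutely continuous, so for small $r_0$ we have $\|\mathcal K-\mathrm{Id}\|\le\zeta$ on $\mathcal E$. Since $T_{g1}(\mathcal KH-H)=(\mathcal K-\mathrm{Id})T_{g1}(H)$,

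$$J_N(\mathcal KH-H)\le C\zeta^2\big(J_N(H)+K\|H\|^2\big)\le C\zeta^2 .$$

So $\mathcal KH$ has all the required properties.

*A curved submodel.* By Lemma 1, $\|H\|\to0$ and $a_N\|H\|^2\le C$. By (2), $\|H_m\|\le C\sqrt{v_N}$. Define an operator on signed measures by $\mathcal B\Lambda=\sum_l(\Lambda\chi_l)H_l$. For a fixed $t_0$, put

$$F_k^t=e^{t\mathcal B}F_k,\qquad H_k^t=\frac{d}{dt}F_k^t=e^{t\mathcal B}H_k\in\mathcal M,\qquad|t|\le t_0 .$$

All norms on $\mathcal M$ are equivalent. So, for large $N$, the $F_k^t$ are probability measures, and $F^t\in U(r_N)$ with $r_N\to0$.

The forms $T_{gs}(H^t)$ computed at $F^t$ equal $(e^{t\mathcal B})^{\otimes s}T_{gs}(H)$, and $\|\mathcal B\|\to0$. The norms $\|\cdot\|_{p_g}$ change by a factor $1+o(1)$. Theorem 1 with $S=3$ and Minkowski's inequality therefore bound the Fisher information $I_N(t)$ of all the data:

$$\sqrt{I_N(t)}\le(1+o(1))\sqrt{J_N(H)}+O\Big(\|H\|\Big(\sum_gn_g^{-2}\Big)^{1/2}\Big)\le1+C\zeta+o(1).$$

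This holds uniformly in $|t|\le t_0$. We used $\sum_gn_g^{-2}\le a_N/\min_gn_g$.

Let $\psi(t)=\sqrt{\alpha_N}\,\mathbf c^T\mathbf b^{(m)}(F^t)$. Then $\psi'(t)=\sqrt{\alpha_N}\,H_m^t\phi^t$, where $\phi^t$ is the function $\phi$ computed at $F^t$. We have $\|\phi^t-\phi\|\to0$ and $\|H_m^t-H_m\|=o(\|H_m\|)$. By (16), uniformly in $t$,

$$\sqrt{\mathbf c^T\mathbf V\mathbf c}-C\zeta-o(1)\le\psi'(t)\le C .$$

The van Trees inequality [5], with the prior density $\varpi(t)=t_0^{-1}\cos^2(\pi t/2t_0)$, states that every estimate $\tilde\psi$ satisfies

$$\int\mathsf E_t(\tilde\psi-\psi(t))^2\,\varpi\,dt\ \ge\ \frac{\big(\int\psi'\varpi\,dt\big)^2}{\int I_N\varpi\,dt+\pi^2/t_0^2}.$$

Apply it to the projection of $\sqrt{\alpha_N}\,\mathbf c^T\tilde{\mathbf b}_N$ onto the interval $\psi([-t_0,t_0])$. This interval has length at most $2Ct_0$. So, for $L\ge4C^2t_0^2$, the squared error of the projection does not exceed the truncated loss in the theorem. Letting $N\to\infty$, then $t_0\to\infty$, and then $\zeta\to0$ proves the bound. ∎

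## 5. Comparison with the MVC-LS estimate

The bound has a closed form when the concentrations are nearly constant. Let $\bar p=N^{-1}\sum_gn_gp_g$, and suppose that

$$\max_g|p_g-p|\to0,\qquad\sum_gn_g(p_g-\bar p)(p_g-\bar p)^T=\tau_N\big(\operatorname{diag}p-pp^T+o(1)\big). \tag{17}$$

For $M=2$, the second relation merely defines $\tau_N$. If i.i.d. subjects are split into $K\to\infty$ groups of size $n$ with $\log K=o(n)$, then (17) holds in probability with $\tau_N=K$. Our results then apply conditionally on the counts.

Let $\bar F=\sum_kp^kF_k$, and take a singular value decomposition

$$F_k-\bar F=\sum_{i<M}\sqrt{\lambda_i}\,\ell_i(k)\,e_i .$$

Here the $\ell_i$ are centered and orthonormal under the weights $p^k$, and $e_1,e_2,\dots$ is an orthonormal basis of $(\mathcal H^*,\|\cdot\|_p)$. The $\lambda_i$ are the ratios of between-component to within-component variance of the best discriminant functions. Put $\lambda_i=0$ and $\ell_i=0$ for $i\ge M$. Write $\phi_i=e_i\phi$ and $\psi_i=\sqrt{\lambda_i}\,\ell_i(m)$.

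**Corollary.** *Assume that*

1. *Assumptions 1 and 3 of Theorem 2 and relations (17) hold.*
2. *$M=2$ or $K=O(\tau_N)$.*

*Then $v_N\asymp1/(\tau_N+K)$. For nonconstant $\phi$ and $\tau_N>0$,*

$$V_N(\phi)\sim\frac1{\tau_N}\bigg(\frac{1-p^m}{p^m}\|\phi\|_p^2-\frac K2\sum_{i,j}\frac{(\psi_i\phi_j+\psi_j\phi_i)^2}{\tau_N+K\lambda_i+K\lambda_j}\bigg). \tag{18}$$

*For $M=2$, including the case $\tau_N=0$,*

$$V_N(\phi)\sim\frac{1-p^m}{p^m}\bigg(\frac{\|\phi\|_p^2-\phi_1^2}{\tau_N+K\lambda_1}+\frac{\phi_1^2}{\tau_N+2K\lambda_1}\bigg). \tag{19}$$

*Proof.* Use the free coordinates $\bar H=\sum_k\bar p^kH_k$ and $x=(x_{ij})$, where

$$H_k-\sum_lp^lH_l=\sum_{i<M}\sum_j\ell_i(k)\,x_{ij}\,e_j$$

and $x_{ij}=0$ for $i\ge M$. Up to an error of norm $O(\|\bar H\|)+o(|x|)$, the form $T_{g2}(H)$ has entries $(\sqrt{\lambda_i}x_{ij}+\sqrt{\lambda_j}x_{ji})/2$. The terms with $s=3$ contribute $o(K)\|H\|^2$, and $K=o(N)$. Hence, uniformly in $H$,

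$$J_N(H)\sim N\|\bar H\|_p^2+\tau_N|x|^2+\frac K2\sum_{i,j}\big(\sqrt{\lambda_i}x_{ij}+\sqrt{\lambda_j}x_{ji}\big)^2 .$$

The errors are negligible because, by the second assumption, the last two terms together are of order $(\tau_N+K)|x|^2$.

We also have $H_m\phi=\bar H\phi+\sum_{i,j}\ell_i(m)\phi_jx_{ij}+o(|x|)$. The coordinate $\bar H$ adds $O(1/N)$ to (2), which is negligible since $\tau_N+K=o(N)$. The remaining form splits into blocks indexed by the pairs $\{i,j\}$. Each block is $\tau_N\mathrm{Id}$ plus a matrix of rank one. Inverting the blocks and using $\sum_i\ell_i(m)^2=(1-p^m)/p^m$ gives (18) and (19). ∎

Under (17) with $\tau_N>0$, the weighted moment behind MVC-LS has variance

$$(1+o(1))\,\|\phi\|_p^2\,\big((N\boldsymbol\Gamma_N)^{-1}\big)_{mm}\sim\frac{1-p^m}{p^m\tau_N}\|\phi\|_p^2 .$$

This is the first term of (18). Under random grouping, the subtracted term is positive and of the same order for every nonconstant $\phi$. So MVC-LS is inefficient for every $M$.

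For $M=2$, we have $\lambda_1=\rho^2/(1-\rho^2)$, where

$$1-\rho^2=\int\frac{f_1f_2}{p^1f_1+p^2f_2}\,d\nu .$$

By (19), the variance of MVC-LS asymptotically exceeds the bound by a factor between $1+K\lambda_1/\tau_N$ and $1+2K\lambda_1/\tau_N$. For random grouping and $\rho^2=0.9$, this factor is between 10 and 19. It tends to infinity if $\tau_N=o(K)$.

Finally, suppose that all $p_g$ equal one vector $p$ with distinct coordinates, and that $a_N\to\infty$. Then MVC-LS is undefined, while Theorem 2 applies. For $M=2$, the rate is $\sqrt K$. For $M\ge3$, take $H_k=\sum_lA_{kl}F_l/p^k$, where $A$ is antisymmetric with zero row sums. Then $T_{g1}(H)=T_{g2}(H)=0$. Together with Lemma 1, this shows that $V_N(\phi)\asymp1/a_N$ whenever the numbers $F_l\phi$, $l\ne m$, are not all equal. For groups of size $n$, the rate is then $\sqrt{K/n}$. So each of the three terms of $J_N$ determines the bound for some designs.

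## 6. Conclusions

We expanded the Fisher information of an unordered sample with known component counts. Under the assumptions of Theorems 2 and 3, this gave the local asymptotic minimax risk for the regression coefficients of a component and an estimate that attains it. The variation of the concentrations supplies only the first term of the information. When the Gram matrix degenerates, the later terms can change both the constant and the rate.

Three cases are not covered. These are groups of bounded size, the efficiency bound when the errors are known to be independent of the regressors, and the lower bound when none of the three conditions of Theorem 3 holds. In the last case, the least favourable perturbations can violate positivity, so a faster rate may be possible. The number of features $q$ was chosen to keep the proofs short, and its choice in finite samples was not studied.
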